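# Sparse Values Without Sparse Dynamics: The Minimax Rate of Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch reinforcement learning in a linear Markov decision process needs only logarithmically many samples in the number of features $d$ when the *transition kernel* depends on $s$ of them. We determine what can be achieved when only the *value function* is $s$-sparse. Let $N$ be the sample size, $H$ the effective horizon, $C$ one plus the restricted chi-square mismatch, and $\kappa\ge 0$ a lower bound on the eigenvalues of the feature covariance. For $\kappa N\lesssim d$ and $H\ge\log^2 d$, the minimax error of both policy evaluation and policy optimization is, up to logarithmic factors,
$$\min\Big\{H,\ H^2\sqrt{\frac{C\tau}{\kappa+\sqrt\tau}}\Big\},\qquad \tau=\frac{d\sqrt{s\min(N,d)}}{N^2}.$$
Without any eigenvalue condition, a sparse value function therefore replaces the dimension $d$ by $s^{1/4}d^{3/4}$ for all $N\ge d$. Learning starts at $N\approx s^{1/3}d^{2/3}$. The upper bound comes from a split-sample estimate of the Bellman residual that keeps the irrelevant features. The lower bound holds even if the relevant features are revealed, so feature selection cannot improve it.

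## 1 Introduction

Sparse methods in batch reinforcement learning (RL) rest on the hope that a few features from a large dictionary describe the value function. In regression, such an assumption reduces the sample size from $d$ to about $s\log d$.

Hao, Duan, Lattimore, Szepesvári and Wang (2020) proved a reduction of this kind for linear Markov decision processes (MDPs). They assume that the whole transition kernel depends on $s$ features. The conditional expectation of *every* function is then sparse, and each step of fitted Q-iteration is a sparse regression.

Suppose instead that the dynamics use all $d$ features and only the value function of interest is sparse. The Bellman residual of a wrong sparse candidate can now be dense. The learner must detect this residual, though it need not learn it. We find the cost of doing so.

### 1.1 Contributions

First, we give an estimator for off-policy evaluation (OPE) and a matching lower bound. Together they determine the dependence on all six parameters $s,d,N,\kappa,C,H$. Whenever the error is below the trivial level $H$, its square is $CH^4$ times the following quantity.

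| | $N\le d$ | $N\ge d$ |
|---|---|---|
| $\kappa\le\sqrt\tau$, including $\kappa=0$ | $s^{1/4}d^{1/2}/N^{3/4}$ | $s^{1/4}d^{3/4}/N$ |
| $\sqrt\tau\le\kappa\lesssim\min(1,d/N)$ | $s^{1/2}d/(\kappa N^{3/2})$ | $s^{1/2}d^{3/2}/(\kappa N^2)$ |

Second, we prove the same rate for batch policy optimization, assuming sparsity of the optimal value function only.

Third, we show that conditioning alone is not enough. Without a mismatch bound, nearly $d/\kappa$ samples are necessary even for $s=3$. This answers a question of Geist et al. (2012). With bounded mismatch, sparsity and condition $1/\kappa$, we give a polynomial-time evaluator that needs about $d^{2/3}$ samples.

### 1.2 Related work

**Off-policy evaluation.** Duan and Wang (2020) identified the restricted chi-square divergence as the measure of mismatch in linear OPE; see also Amortila et al. (2026). Their leading term is dimension-free once $N$ exceeds a threshold that can be of order $d/\kappa$. We study the range below this threshold, which contains every $N$ when $\kappa=0$. Analyses based on Bellman completeness (Antos et al., 2008; Chen and Jiang, 2019) pay here for the full $d$-dimensional class.

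Realizability alone is insufficient for batch RL (Wang et al., 2020; Foster et al., 2021). Foster et al. prove an $\Omega(|\mathcal X|^{1/3})$ lower bound with two candidate value functions. We borrow their idea of a hidden transition pattern that offsets the unknown value of an unobserved state.

**Sparse learning in RL.** Kolter and Ng (2009) introduced $\ell_1$-regularized temporal-difference learning, and Ghavamzadeh et al. (2011) bounded its in-sample error on-policy. Geist et al. (2012, Section 4.1) bounded the off-policy error of Dantzig-LSTD when the feature space is closed under the Bellman operator. Their bound contains a factor that can grow polynomially with $d$, and they asked whether it is an artifact. Hao et al. (2020), Golowich et al. (2023) and Tran et al. (2026) assume sparse dynamics.

**Testing with fewer samples than dimensions.** The explained variance of a dense regression can be estimated from $o(d)$ samples (Dicker, 2014; Kong and Valiant, 2018). Our loss is a whitened statistic of this type, controlled uniformly and without moment or spectral assumptions on the design. Masking rare elements by frequent ones is a device from closeness testing (Batu et al., 2013). The exponent $3/4$ and the dependence on $\kappa$ come from a further mechanism: we make the Bellman residual the gradient of a function on a hidden graph.

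## 2 Preliminaries

**Notations.** Write $\|u\|_A^2=u^\top Au$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants and powers of $\log(dN/\delta)$, where $\delta$ is the failure probability. In lower bounds they hide only constants and powers of $\log d$. The letter $K$ denotes an absolute constant that may change between lines.

### 2.1 Problem definition

Consider a finite discounted MDP $(\mathcal X,\mathcal A,P,r,\gamma)$ with $r\in[0,1]$, initial distribution $\xi_0$, and $H=1/(1-\gamma)$. Let $v^\pi$ and $v^*$ be the value functions of a stationary policy $\pi$ and of an optimal policy. Let $v^\pi_{\xi_0}$ and $v^*_{\xi_0}$ be their means under $\xi_0$. Put $Pv(x,a)=\sum_{x'}P(x'|x,a)v(x')$.

The learner knows $\mathcal X,\mathcal A,r,\gamma,\xi_0$ and a feature map $\phi:\mathcal X\times\mathcal A\to[-1,1]^d$ whose image spans $\mathbb R^d$. There are two tasks:

- *Evaluation:* estimate $v^\pi_{\xi_0}$ for a given $\pi$.
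- *Optimization:* output $\hat\pi$ with small $v^*_{\xi_0}-v^{\hat\pi}_{\xi_0}$.

### 2.2 Linear MDPs with a sparse value function

**Assumption 1 (Dense dynamics, sparse value).** For some unknown $\psi$, $P(x'|x,a)=\phi(x,a)^\top\psi(x')$. Moreover, for some $w^*$ with at most $s\le d$ nonzero entries, $\phi^\top w^*=Pv^\pi$ (evaluation) or $\phi^\top w^*=Pv^*$ (optimization).

The sparse linear MDPs of Hao et al. satisfy this assumption for every policy.

**Assumption 2 (Data).** The data are $N\ge3$ independent triples with $(x_i,a_i)\sim\bar\mu$ and $x_i'\sim P(\cdot|x_i,a_i)$. The distribution $\bar\mu$ is unknown, and $\Sigma=\mathbb E_{\bar\mu}[\phi\phi^\top]\succeq\kappa I$ for some $\kappa\ge0$.

Independent, identically distributed episodes can be reduced to this case by keeping one random transition from each.

**Definition 1 (Mismatch).** Let $\mu^\pi$ be the normalized discounted occupancy measure of $\pi$ from $\xi_0$. Define
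$$C^\pi=\sup_u\frac{(\mathbb E_{\mu^\pi}[\phi^\top u])^2}{u^\top\Sigma u},$$
with $0/0=0$. This is one plus the chi-square divergence restricted to linear functions.

Throughout,
$$\tau=\frac{d\sqrt{s\min(N,d)}}{N^2},\qquad \mathcal E=\min\Big\{H,\ H^2\sqrt{\frac{C\tau}{\kappa+\sqrt\tau}}\Big\}.$$

## 3 Split-Sample Residual Minimization

For $w\in\mathbb R^d$, put $Q_w=r+\gamma\phi^\top w$ and $V_w(x)=\sum_a\pi(a|x)Q_w(x,a)$.

Let $\mathcal W$ be the set of $s$-sparse $w$ with $0\le\phi^\top w\le H$ everywhere. Let $\mathcal W_0\subset\mathcal W$ be an $H/N$-net for the supremum norm of $\phi^\top w$. A volume argument on each support gives $|\mathcal W_0|\le(3dN)^s$.

The algorithm uses a reference matrix $\Sigma_{\rm ref}$ with $\phi^\top\Sigma_{\rm ref}^{-1}\phi\le d$ everywhere. If $\kappa\ge\sqrt\tau$, take $\Sigma_{\rm ref}=I$. Otherwise take $\Sigma_{\rm ref}=\mathbb E_\rho[\phi\phi^\top]$ for a distribution $\rho$ on $\mathcal X\times\mathcal A$ with this property. Such a $\rho$ exists by Kiefer and Wolfowitz (1960), and no samples from it are needed.

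**Algorithm 1.**

1. Form three disjoint folds $\mathcal D_0,\mathcal D_1,\mathcal D_2$ of size $N_0=\lfloor N/3\rfloor$. Let $\hat\Sigma_j$ be the average of $\phi\phi^\top$ on $\mathcal D_j$.
2. Set $\lambda=10d\log(6d/\delta)/N_0$ and $M=(\hat\Sigma_0+\lambda\Sigma_{\rm ref})^{-1}$.
3. For $j=1,2$, compute
$$\hat b_j(w)=\frac1{N_0}\sum_{i\in\mathcal D_j}\phi(x_i,a_i)\big(\phi(x_i,a_i)^\top w-V_w(x_i')\big).$$
4. Choose $\hat w\in\mathcal W_0$ minimizing $\hat L(w)=\hat b_1(w)^\top M\hat b_2(w)$.
5. Output $\hat v=\mathbb E_{\xi_0}V_{\hat w}$.

**Remark 1 (Role of the irrelevant features).** Each candidate uses $s$ features, but all $d$ features are used to test it. Taking the two factors of $\hat L$ from different folds removes the noise bias of a squared empirical residual.

## 4 Performance Bounds for Off-Policy Evaluation

### 4.1 Finite-sample error bounds

**Theorem 1 (Upper bound).** Suppose Assumptions 1 and 2 hold, $C^\pi\le C$ with $C\ge1$, and $\kappa N\le d$. With probability at least $1-2\delta$, Algorithm 1 satisfies
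$$|\hat v-v^\pi_{\xi_0}|\lesssim\mathcal E.$$

Algorithm 1 searches over $(dN)^{O(s)}$ candidates. For evaluation there is also a convex version. Take $\Sigma_{\rm ref}=I$ and write $\hat L(w)=\bar w^\top\hat G\bar w$, with $\bar w=(1,w)$ and $\hat G$ symmetric. Following Datta and Zou (2017), let $\tilde G$ be a positive semidefinite matrix nearest to $\hat G$ in the entrywise maximum norm. Let $\hat w$ minimize $\bar w^\top\tilde G\bar w$ over $\|w\|_1\le R$.

**Theorem 2 (Polynomial time).** Under the conditions of Theorem 1, let $\kappa>0$, $N\le d$ and $R\ge\|w^*\|_1$. With probability at least $1-2\delta$, the convex version satisfies
$$|\hat v-v^\pi_{\xi_0}|\lesssim H(1+R)\sqrt{\frac{Cd}{\kappa N^{3/2}}}.$$
The choice $R=H\sqrt{s/\kappa}$ is always valid.

### 4.2 Minimax lower bound

**Theorem 3 (Lower bound).** Let $d$ exceed an absolute constant, let $N\ge3$, and suppose
$$3\le s\le d,\qquad C\ge100,\qquad H\ge\log^2d,\qquad 0\le\kappa\le\frac{\min(1,d/N)}{\log^{10}d}.\tag{1}$$
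For every estimator there is an instance satisfying Assumptions 1 and 2, with mismatch at most $C$ for every policy, on which
$$\mathbb P\big(|\hat v-v^\pi_{\xi_0}|\gtrsim\mathcal E\big)\ge 2/5.$$
The hard instances share one feature map and have two actions. The reward and the action-value functions of all policies are spanned by the same $s$ features, which may be revealed to the learner.

**Remark 2 (No eigenvalue condition).** For $\kappa=0$ and nontrivial accuracy $\varepsilon$, Theorems 1 and 3 give the sample complexity
$$\min\Big\{s^{1/3}d^{2/3}\Big(\frac{CH^4}{\varepsilon^2}\Big)^{4/3},\ \ s^{1/4}d^{3/4}\,\frac{CH^4}{\varepsilon^2}\Big\}.$$
At $s=d$ this is $dCH^4/\varepsilon^2$.

**Remark 3 (No mismatch condition).** Taking $C$ large in Theorem 3 gives error $\gtrsim H$ until $N\asymp d/\kappa$, even for $s=3$. The Lasso guarantees of Hao et al., which need only an eigenvalue condition, thus have no analogue for sparse values.

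Now take $\kappa=\log^{-10}d$, $H=\log^2d$ and $N=d$. The true parameter has polylogarithmic $\ell_1$-norm, yet no estimator has error $\mathrm{polylog}(d)/\sqrt N$. So a polynomial factor in $d$, as in the off-policy bound of Geist et al., is necessary for every algorithm.

## 5 Batch Policy Optimization

Run Algorithm 1 with $V_w(x)=\max_aQ_w(x,a)$, and output a policy $\hat\pi$ that is greedy for $Q_{\hat w}$.

**Theorem 4 (Minimax rate for optimization).** Consider the instances satisfying Assumptions 1 and 2 with $\sup_\pi C^\pi\le C$.

(a) If $\kappa N\le d$, then $v^*_{\xi_0}-v^{\hat\pi}_{\xi_0}\lesssim\mathcal E$ with probability at least $1-2\delta$.

(b) Under (1), every learner has suboptimality $\gtrsim\mathcal E$ with probability at least $2/5$ on some instance.

## 6 Conclusion

A sparse value function saves a polynomial factor in the dimension, and we have determined that factor. The logarithmic dependence on $d$ in sparse linear MDPs is due to the sparsity of the dynamics. We have not optimized logarithmic factors, and we do not know whether the optimal dependence on $s$ and $\kappa$ is attainable in polynomial time.

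---

Appendix A proves Theorems 1, 2 and 4(a). Appendix B proves Theorems 3 and 4(b).

## A Proofs of the upper bounds

### A.1 Concentration

The first lemma combines an inequality of the type in Delyon (2009) with the method of mixtures (see Abbasi-Yadkori et al., 2011).

**Lemma 1.** Let $X_i$ be independent, bounded, centered random vectors, and put $W=\sum_i(X_iX_i^\top+\mathbb EX_iX_i^\top)$. For fixed $a,m>0$,
$$\mathbb P\Big(\big\|\textstyle\sum_iX_i\big\|^2>4am+2\operatorname{tr}W\ \text{ and }\ \|W\|\le a\Big)\le e^{-m}.$$

*Proof.* Put $X=\sum_iX_i$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. It gives $\mathbb E\exp(\theta^\top X-\theta^\top W\theta/2)\le1$ for every $\theta$. Integrating over $\theta\sim N(0,I/a)$ yields
$$\mathbb E\Big[\det(I+W/a)^{-1/2}\exp\big(\tfrac12X^\top(W+aI)^{-1}X\big)\Big]\le1.$$
Apply Markov's inequality and $\log\det(I+W/a)\le\operatorname{tr}W/a$. ∎

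Change coordinates so that $\Sigma_{\rm ref}=I$. This leaves the candidate functions and their losses unchanged, and gives $\|\phi\|_2^2\le d$.

The matrices $(\Sigma+\lambda I)^{-1/2}(\phi_i\phi_i^\top-\Sigma)(\Sigma+\lambda I)^{-1/2}$ have norm and variance at most $d/\lambda$. By the matrix Bernstein inequality (Tropp, 2012), their average over a fold has norm above $1/2$ with probability at most $2d\exp(-3N_0\lambda/(28d))\le\delta/3$. So with probability at least $1-\delta$,
$$\tfrac12(\Sigma+\lambda I)\preceq\hat\Sigma_j+\lambda I\preceq\tfrac32(\Sigma+\lambda I),\qquad j=0,1,2.\tag{2}$$

Put $n_*=\min(N,d)$, $\Gamma=M^{1/2}\Sigma M^{1/2}$ and $\Xi_j=\Gamma+M^{1/2}\hat\Sigma_jM^{1/2}$. On the event (2),
$$\Gamma\preceq2I,\qquad\Xi_j\preceq5I,\qquad\operatorname{tr}\Xi_j\le\min(5d,2d/\lambda)\le5n_*.\tag{3}$$

For a function $f$ of a transition, let $\beta_f=M^{1/2}\mathbb E[\phi f]$. Let $\hat\beta_{f,j}$ be its empirical version on $\mathcal D_j$.

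**Lemma 2.** Fix $f,g$ with $|f|,|g|\le1$, and let $m\ge1$. On the event (2), outside a set of probability $4e^{-m}$,
$$\big|\langle\hat\beta_{f,1},\hat\beta_{g,2}\rangle-\langle\beta_f,\beta_g\rangle\big|\le K\Big[(\|\beta_f\|+\|\beta_g\|)\sqrt{\frac mN}+\frac{\sqrt{mn_*}+m}N\Big].$$

*Proof.* Condition on $\mathcal D_0$. Put $e_1=\hat\beta_{f,1}-\beta_f$ and $e_2=\hat\beta_{g,2}-\beta_g$. Both $\beta_f\beta_f^\top$ and $\beta_g\beta_g^\top$ are at most $\Gamma$. Hence the matrix $W$ associated with the sum $N_0e_j$ is at most $3N_0\Xi_j$.

The scalar case of Lemma 1 and (3) give
$$|\langle\beta_f,e_2\rangle|\le K\|\beta_f\|\sqrt{m/N},\qquad|\langle e_1,\beta_g\rangle|\le K\|\beta_g\|\sqrt{m/N}.$$

For $\langle e_1,e_2\rangle$ we apply Lemma 1 twice. First condition on $\mathcal D_2$ and consider $N_0\Xi_2^{1/2}e_1$. On (2), its matrix $W$ has norm at most $75N_0$ and trace at most $75N_0n_*$. Hence
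$$e_1^\top\Xi_2e_1\le300(m+n_*)/N_0.$$
Next condition on $\mathcal D_1$ instead, and consider the scalar $N_0\langle e_1,e_2\rangle$ with $a=900(m+n_*)$. The last display implies $W\le a$. Hence $|\langle e_1,e_2\rangle|\le K\sqrt{m(m+n_*)}/N$. ∎

### A.2 Proof of Theorems 1 and 4(a)

The error never exceeds $H$. If $s>n_*$, then $\tau\ge1$ and $\mathcal E\asymp H$. So assume $s\le n_*$.

**Step 1: From residual to value.** By Assumption 1, $\phi^\top w-PV_w=\phi^\top u_w$ for some $u_w\in\mathbb R^d$, and $u_{w^*}=0$. For every policy $\pi'$, telescoping gives
$$\mathbb E_{\xi_0}V_w-v^{\pi'}_{\xi_0}=H\,\mathbb E_{\mu^{\pi'}}[V_w-Q_w]+\gamma H\,\mathbb E_{\mu^{\pi'}}[\phi^\top u_w].$$
In evaluation, the first term vanishes for $\pi'=\pi$. In optimization, it is nonnegative for every $\pi'$ and vanishes for the greedy policy. In both cases,
$$\text{error}\le2H\sqrt C\,\|u_{\hat w}\|_\Sigma.\tag{4}$$

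**Step 2: The selected loss is small.** Let $L(w)=u_w^\top\Sigma M\Sigma u_w$ and $m=\log(4|\mathcal W_0|/\delta)$. Put
$$\epsilon=\frac{\sqrt{mn_*}+m}N\lesssim\frac{\sqrt{sn_*}}N.$$
Apply Lemma 2 with $f=g=(\phi^\top w-V_w(x'))/H$ and take a union bound. With probability at least $1-2\delta$, (2) holds and
$$|\hat L(w)-L(w)|\le\tfrac12L(w)+KH^2\epsilon\qquad\text{for all }w\in\mathcal W_0.$$
The net point $w^\circ$ nearest to $w^*$ has $|\phi^\top u_{w^\circ}|\le2H/N$. By (3), $L(w^\circ)\le8H^2/N^2$. Since $\hat L(\hat w)\le\hat L(w^\circ)$, we get $L(\hat w)\le KH^2\epsilon$.

**Step 3: Removing the whitening.** Write $u=u_{\hat w}$ and $y=\|u\|_\Sigma^2$. By Cauchy–Schwarz and (2),
$$y^2\le L(\hat w)\,u^\top M^{-1}u\le\tfrac32L(\hat w)\big(y+\lambda\|u\|^2_{\Sigma_{\rm ref}}\big).\tag{5}$$
Note that $\lambda\epsilon\lesssim\tau$.

If $\Sigma_{\rm ref}=\mathbb E_\rho[\phi\phi^\top]$, then $\|u\|_{\Sigma_{\rm ref}}\le\sup|\phi^\top u|\le H$. Using $\sqrt{sn_*}\le d$, we obtain
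$$y\lesssim H^2(\epsilon+\sqrt\tau)\lesssim H^2\sqrt\tau.$$

If $\Sigma_{\rm ref}$ is the identity in the original coordinates, then $\|u\|^2_{\Sigma_{\rm ref}}\le y/\kappa$. Using $\kappa\le d/N\le\lambda$, we obtain
$$y\lesssim H^2\epsilon(1+\lambda/\kappa)\lesssim H^2\tau/\kappa.$$

Our choice of $\Sigma_{\rm ref}$ selects the smaller bound. Now apply (4). ∎

### A.3 Proof of Theorem 2

For evaluation, $\phi^\top w-V_w(x')=\sum_{j=0}^d\bar w_jf_j$ for fixed functions with $|f_j|\le2$. Thus $L(w)=\bar w^\top G\bar w$, where $G_{jk}=\langle\beta_{f_j},\beta_{f_k}\rangle$.

By (3), $\|\beta_{f_j}\|\le K$. Lemma 2 and a union bound give $\max_{j,k}|\hat G_{jk}-G_{jk}|\lesssim N^{-1/2}$. Since $G\succeq0$, the matrix $\tilde G$ obeys twice this bound.

As $L(w^*)=0$, it follows that $L(\hat w)\lesssim(1+R)^2N^{-1/2}$. Inequalities (4) and (5) hold for every $w$ and give the claim. Finally, $\|w^*\|_1^2\le s\|w^*\|_\Sigma^2/\kappa\le sH^2/\kappa$. ∎

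## B Proof of the minimax lower bounds

The value of the target policy will depend on a sign stored in rarely observed *gates*. Sparsity ties this sign to a dense pattern in the transitions out of *probe* states, which are the edges of a hidden graph. A hidden *routing network* makes the flows into opposite gates cancel, which keeps the mismatch small.

### B.1 A gradient on a hidden graph

Fix integers $n\ge1$, $D\ge10^5n$ and $1\le D_{\rm ac}\le D/2$. Fix $\theta\in(0,1/2]$ and $\eta\in(0,1]$.

Split $[D]$ uniformly at random into $D_{\rm hv}=2000n$ *heavy* vertices, $D_{\rm ac}$ *active* vertices, and the remaining *idle* vertices. Put $p=D_{\rm ac}/(D-D_{\rm hv})$. Draw $c\in\{\pm1\}^D$ uniformly. Let $g$ equal $c$ on the active vertices and $0$ elsewhere.

A *probe* is a tuple $(v,\sigma,v',\sigma')\in([D]\times\{\pm1\})^2$, with vector $z=(\sigma e_v-\sigma'e_{v'})/2$. It is drawn as follows.

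1. Choose the heavy, active or idle class with probabilities $\frac12,\frac p2,\frac{1-p}2$.
2. Draw $v,v'$ independently and uniformly from that class, and draw $\sigma$ uniformly.
3. With probability $1-\theta$, set $\sigma'c_{v'}=\sigma c_v$. Otherwise take the opposite sign and call the probe *flipped*.

The *label* $Y\in\{\pm1\}$ of the probe has conditional mean $\eta\langle g,z\rangle$.

Fix the classes and $c$. Within a class of size $D'$, the vector $z$ has mean zero and second moment $I/(2D')-(1-2\theta)cc^\top/(2D'^2)$ on the coordinates of that class. Hence $\Omega=\mathbb E[zz^\top]$ satisfies
$$\Omega\succeq\frac\theta{2D}I,\qquad\Omega g=\frac{p\theta}{2D_{\rm ac}}\,g.\tag{6}$$

**Lemma 3.** Suppose $p\eta^2\theta^2\le10^{-8}D/n^{3/2}$. Draw the classes and $c$, and then $n$ independent labeled probes. Replacing the labels by independent fair signs changes the law of the probes and labels by at most $1/200$ in total variation.

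*Proof.* View the probes as edges $\{v,v'\}$. A class of size $D'$ and probability $m'$ contains at most $(2nm'/D')^k\le2000^{-k}$ cycles of length $k\ge1$ in expectation. So the edges form a forest except with probability $0.002$. Condition on probes that form a forest. All vertices of a tree belong to one class.

On a forest, the edge products $c_vc_{v'}$ are independent and uniform. The observed signs are therefore independent of the classes and the flips. Given the probes and classes, the flips remain independent Bernoulli$(\theta)$ variables. They determine $c$ on each tree up to an independent uniform sign.

Write $(x)_k$ for the falling factorial. Consider an assignment of classes to trees that places $V_i$ vertices and $E_i$ edges in class $i$, which has size $D_i$ and probability $m_i$. Its posterior weight is proportional to
$$\prod_i(D_i)_{V_i}\,(m_i/D_i^2)^{E_i}.$$

Fix a set $\mathcal T$ of trees. Changing all trees in $\mathcal T$ from active to heavy is an injection on assignments. At most $2n\le D_{\rm hv}/2$ vertices are observed. Comparing weights, the posterior probability that all trees in $\mathcal T$ are active is at most $\prod_{F\in\mathcal T}r_F$. Here, for a tree $F$ with $e$ edges,
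$$r_F=\Big(\frac{2D_{\rm ac}}{D_{\rm hv}}\Big)^{e+1}\Big(\frac{pD_{\rm hv}^2}{D_{\rm ac}^2}\Big)^e=4p\varrho^{e-1},\qquad\varrho=\frac{2D_{\rm hv}}{D-D_{\rm hv}}\le\frac{8000n}D.$$

Now $\langle g,z\rangle=\sigma c_v$ if the probe is active and flipped, and it is $0$ otherwise. For a set $U$ of edges, $\mathbb E[\prod_{i\in U}Y_i\mid\text{probes}]$ therefore vanishes unless $U$ meets every tree in an even number of edges. Its absolute value is always at most $(\eta\theta)^{|U|}\prod_{F:\,F\cap U\ne\emptyset}r_F$.

By Parseval's identity, the conditional chi-square divergence from fair signs satisfies
$$1+\chi^2\le\prod_{F:\,e\ge2}\big(1+2^er_F^2(\eta\theta)^4\big)\le\exp\big(32np^2\varrho^2(\eta\theta)^4\big)\le1+10^{-6}.$$
Here we used $2^er_F^2\le64p^2\varrho^2$ for $e\ge2$, and that there are at most $n/2$ such trees. The total variation is at most $0.002+\frac12\cdot10^{-3}$. ∎

### B.2 Constructing the instances

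**Sizes.** Set
$$N'=\min(N,\,d/\log^5d),\qquad\zeta=N'/N,\qquad s'=\min(s,\lfloor N'\rfloor+2),$$
$$J=\lceil\log_{10}(s'-1)\rceil,\qquad S=J\lfloor(s'-2)/J^2\rfloor,\qquad n=\lceil10(N'/S)\log d\rceil.$$
Then $SJ\le\min(s-2,N')$, $S\le10^J$ and $S\gtrsim\min(s,N')$.

Let $D$ be the largest power of two not exceeding $d/(20S\log^2d)$. Then $D/n\ge\log^2d/440$. Put
$$h=\lceil\log d\rceil,\qquad\Lambda=h\,(2\log_2(2D)-1)\le3\log^2d.$$

The parameters $D_{\rm ac},\theta,\eta$ and $\omega,t,\alpha\in(0,1]$ are chosen in Appendix B.6. They will satisfy the hypothesis of Lemma 3 and
$$t\eta\le\alpha,\qquad\omega\alpha\le1/H.\tag{7}$$

**Hidden variables.** There are $S$ blocks, divided into groups of $J$ consecutive blocks. Block $k$ has its own independent copy of the hidden graph, with vector $g_k$. We regard its vectors as elements of the $k$th summand of $\mathbb R^{SD}$.

Block $k$ also has a sign $b_k$. Under hypothesis $\beta\in\{\pm1\}$, the signs are uniform subject to having product $\beta$ in every group. Write $b_{<k}$ and $b_{\ge k}$ for the partial products within the group of $k$.

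**States and transitions.** There are two actions, which differ only at the initial state $x_0$. The target policy takes action 1. The reward is $1/2$ unless stated otherwise.

1. *Terminals.* For $\sigma=\pm1$, the states $T^\sigma$ and $G^\sigma$ are absorbing, with rewards $(1+\sigma)/2$ and $(1+\sigma\gamma^J)/2$.

2. *Root and fillers.* At $x_0$, action 1 leads to a hub $o$. Action 2 leads to $T^\pm$ with equal probabilities, as does each *filler* state.

3. *Gates.* For $j\in[J]$, the state $Z^\sigma_{k,j}$ leads to $Z_{k,j+1}^{\sigma\varsigma_{k,j}}$, where $Z^\sigma_{k,J+1}=T^\sigma$. The signs $\varsigma_{k,j}$ are uniform subject to $\prod_j\varsigma_{k,j}=b_{\ge k}$. A *center* $Z^0_{k,j}$ has the average of the transition laws of $Z^\pm_{k,j}$. A *pointer* $Z^*_{k,j}$ leads to $Z^+_{k,j}$.

4. *States with vectors.* Block $k$ contains all possible probes, *endpoints* $(v,\sigma)$ with vector $t\sigma e_v$, and an *anchor* with vector $0$. Put $\alpha'=1$ for probes and $\alpha'=\alpha$ for endpoints and anchors. For a state with vector $z$, put $\vartheta=\eta\langle g_k,z\rangle$. It moves to $o$ with probability $1-\alpha'$, and for each $\sigma=\pm1$ to
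$$Z^\sigma_{k,1}\ \text{ with probability }\frac{\alpha'-\sigma\vartheta}4,\qquad Z^\sigma_{k+1,1}\ \text{ with probability }\frac{\alpha'+\sigma b_k\vartheta}4.$$
If $k$ is last in its group, $G^\sigma$ replaces $Z^\sigma_{k+1,1}$. These probabilities are nonnegative by (7). All other states have $z=0$.

5. *Routing.* Block $k$ has $\Lambda$ layers of $2D$ states, called lines, followed by its $2D$ endpoints. We use the following theorem of Beneš (1965): on $2^\ell$ lines there is a fixed sequence of $2\ell-1$ perfect matchings such that every permutation is obtained by swapping some of the matched pairs at each stage.

   Choose swaps that carry the first $D_{\rm ac}$ lines to the endpoints $(v,b_{<k}g_{k,v})$ with $v$ active. Repeat each stage $h$ times. For each matched pair, draw its $h$ swap bits uniformly subject to their parity being the required swap. These swaps are the transitions between layers.

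6. *Hub.* From $o$, move to each of the first $D_{\rm ac}$ lines in the first layer of each block with probability $\omega/(2SD_{\rm ac})$. For each $k$ that is first in its group, move to $Z^+_{k,1}$ with probability $\gamma^{\Lambda+1}\omega t\eta/(4S)$. Otherwise stay at $o$.

**Data distribution.** Partition the state-action pairs into *cells*. The probes of block $k$ form a cell $B_k$, and its endpoints and anchor form a cell $E_k$. Each root action is a cell. Every other state is a cell of its own. There are three families of cells:

- *Core:* the two root actions, $o$, $T^\pm$ and $G^\pm$.
- *Medium:* the $B_k$, the $E_k$, the centers and the pointers.
- *Light:* the gates $Z^\pm_{k,j}$, the routing states and the fillers.

Let $\mathcal F$ be the space of functions on cells with $f(Z^+_{k,j})+f(Z^-_{k,j})=2f(Z^0_{k,j})$ for all $k,j$. Choose the number of fillers so that $\dim\mathcal F=d-SD$. There are at most $0.3d$ routing states. So for large $d$ there are at least $d/2$ fillers and at most $d$ light cells.

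Let $\mu_0$ give mass $1/3$ to each family, uniformly over its cells. Within $E_k$ it is supported on the anchor. Within $B_k$ it follows the probe law of block $k$. Medium cells have mass in $[\frac1{12SJ},\frac1{12S}]$, and light cells have mass in $[\frac1{3d},\frac2{3d}]$. Finally, let
$$\bar\mu=\zeta\mu_0+(1-\zeta)\,\mathrm{Uniform}(\text{core}).$$

### B.3 Calculating the gap in values

Away from $x_0$, which is never revisited, all policies have the same value function $v$. Put $U=v-H/2$ and $A=\gamma^JH/2$. Then $U(G^\sigma)=\sigma A$ and $U(Z^\sigma_{k,1})=\sigma b_{\ge k}A$.

At a probe, endpoint or anchor of block $k$,
$$PU=(1-\alpha')U(o)+\frac{\vartheta A}2\big(-b_{\ge k}+b_kb_{>k}\big)=(1-\alpha')U(o),\tag{8}$$
where $b_{>k}$ is the product of the later signs in the group. The dense term has cancelled.

Put $q=\gamma^{\Lambda+1}\omega t\eta/(4J)$. The Bellman equation at $o$ gives $U(o)=\beta U_0$, where
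$$U_0=\frac{\gamma qA}{1-\gamma+\gamma q+\frac{\gamma\omega}2\big(1-\gamma^{\Lambda+1}(1-\alpha)\big)}.$$
By (7), the denominator is at most $(\Lambda+3)/H$. Since $H\ge\log^2d$, we have $\gamma^{\Lambda+J+3}\ge1/K$. Thus the two root actions have values $H/2+\beta\gamma U_0$ and $H/2$, with
$$\gamma U_0\gtrsim H^2\omega t\eta.\tag{9}$$

### B.4 Verifying the assumptions

**Sparsity.** Let $f_{k,j}$ equal $\sigma$ on $Z^\sigma_{k,j}$, $\gamma$ on $Z^*_{k,j}$, and $0$ elsewhere. By (8),
$$Pv=Hr+\beta f_0+\sum_{k,j}a_{k,j}f_{k,j}$$
for some coefficients $a_{k,j}$ and a function $f_0$ that does not depend on the hidden variables. The function $f_0$ is supported on the first root action, the hub, the routing states and the $E_k$. It is constant on each routing layer, across all blocks.

Hence $Pv$ and $r$ lie in the fixed space
$$\mathcal F_0=\operatorname{span}\{r,f_0,f_{k,j}\}\subset\mathcal F,\qquad SJ\le\dim\mathcal F_0\le s.$$

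**Features.** Equip $\mathcal F$ with the $L^2(\mu_0)$ norm, which does not depend on the hidden variables. Every $f\in\mathcal F_0$ is constant on the fillers and on each routing layer. Each of these sets has mass at least $1/(60\log^2d)$. Such an $f$ also satisfies
$$f(Z^\pm_{k,j})=f(Z^0_{k,j})\pm\big(f(Z^*_{k,j})-f(Z^0_{k,j})\big)/\gamma.$$
So $\|f\|_\infty^2\le K\log^2d\,\dim(\mathcal F_0)\|f\|^2$ on $\mathcal F_0$. On its orthogonal complement in $\mathcal F$, which has dimension at least $d/2$, we have $\|f\|_\infty^2\le3d\|f\|^2$.

Choose a uniformly random orthonormal basis in each of these two spaces. At a fixed cell, the vector of basis values is uniform on a sphere whose squared radius is at most $K\log^2d$ times the dimension. By concentration on the sphere and a union bound, there is a choice in which every basis function is bounded by $K\log^{3/2}d$. Fix it and divide by this bound. This gives $d-SD$ features, at most $s$ of which span $\mathcal F_0$.

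The remaining features are $\sqrt{SD/2}\,\Theta z$. As in Hao et al., $\Theta$ is the orthogonal discrete cosine matrix, here of order $SD$, with entries bounded by $\sqrt{2/(SD)}$. Since $\|z\|_1\le1$, all features lie in $[-1,1]$.

Each function $P(x'|\cdot)$ is an element of $\mathcal F$ plus a linear function of $z$. So Assumption 1 holds, with a feature map that does not depend on the hidden variables.

**Eigenvalue.** Under $\mu_0$, the vector $z$ has mean zero in every cell. The two sets of features are therefore orthogonal. By (6), the covariance of the second set is at least $\theta I/(48J)$. Since $\bar\mu\ge\zeta\mu_0$,
$$\Sigma\succeq\frac{\zeta\theta}{K\log^3d}\,I.\tag{10}$$

**Mismatch.** Let $\nu$ be the occupancy measure of any policy. The visited endpoints of block $k$ have total mass $\gamma^{\Lambda+1}\omega\nu(o)/(2S)$, and each has $\vartheta=b_{<k}t\eta$. Their contribution to $\nu(Z^+_{k,1})-\nu(Z^-_{k,1})$ is
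$$-b_{<k}\,\gamma^{\Lambda+2}\omega t\eta\,\nu(o)/(4S).$$
The preceding block contributes exactly the opposite amount. If $k$ is first in its group, the hub does so instead. Centers and pointers are never visited, so $\nu(Z^+_{k,j})=\nu(Z^-_{k,j})$ for all $k,j$.

We may therefore move the mass of each pair of gates to its center without changing the mean feature vector. After this move, each center and each $E_k$ has mass at most $\omega/S$. At most $SD_{\rm ac}\Lambda$ routing states are visited, each with mass at most $\omega/(SD_{\rm ac})$. No other non-core cell has any mass. Hence
$$\sum_{\text{non-core cells}}\frac{\nu^2}{\mu_0}\le24J^2\omega^2+\frac{3\Lambda d\,\omega^2}{SD_{\rm ac}}\le\frac{K\omega^2\log^4d}p.$$

The $k$th block of $\mathbb E_\nu z$ is $\pm\nu(E_k)\,t\,g_k/D_{\rm ac}$. By (6),
$$(\mathbb E_\nu z)^\top(\mathbb E_{\mu_0}zz^\top)^{-1}(\mathbb E_\nu z)\le\frac{24J\omega^2t^2}{p\theta}.$$

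Each core cell has $\bar\mu$-mass at least $1/21$. Treating the core separately and applying Cauchy–Schwarz to the rest, we obtain, for every policy,
$$\sqrt{C^\pi}\le\sqrt{21}+\Big(\frac{K\omega^2\log^4d}\zeta\cdot\frac{1+t^2/\theta}p\Big)^{1/2}.\tag{11}$$

### B.5 The hypotheses are hard to distinguish

**Step 1: Switches reveal nothing.** The law of the sequence of sampled cells does not depend on the hidden variables. Call this sequence *good* if:

- each $B_k$ occurs at most $n$ times;
- each chain of $J$ gate pairs has a layer where neither state is sampled;
- each chain of $h$ repeated routing pairs has a layer where neither state is sampled.

The count of $B_k$ is binomial with mean at most $N'/S$. It exceeds $n$ with probability at most $2^{-n}\le d^{-6}$. Any $j$ given disjoint pairs of light states are all sampled with probability at most $(2/\log^5d)^j$. So the sequence fails to be good with probability at most
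$$Sd^{-6}+S(2/\log^5d)^J+d(2/\log^5d)^h=o(1),$$
where we used $S\le10^J$.

Condition on a good sequence. Any proper subset of signs drawn uniformly subject to a product constraint is itself uniform. Hence the gate signs and swap bits seen in the data are independent fair bits, independent of all the $b_k$ and all the graphs. Every other sampled transition from a non-probe state has a fixed law.

The data can thus be generated, without knowing $\beta$, from a *record* of $n$ probe transitions in each block.

**Step 2: One block.** Given the signs $b_k$, the records are independent. The law of record $k$, averaged over its graph, depends only on $b_k$. Call it $\mathsf P_k^{b_k}$.

A probe transition can be generated from the label $Y$ by choosing $Z_{k,1}^{-Y}$ or $Z_{k+1,1}^{b_kY}$ with equal probabilities. If the labels are fair signs, the result does not depend on $b_k$. Lemma 3 therefore gives $\mathrm{TV}(\mathsf P_k^+,\mathsf P_k^-)\le1/100$.

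**Step 3: All blocks.** For one group, the difference between the laws under $\beta=1$ and $\beta=-1$ is the signed measure
$$2^{1-J}\bigotimes_k(\mathsf P_k^+-\mathsf P_k^-).$$
The two laws are thus at total variation distance at most $100^{-J}$. There are at most $10^J$ independent groups. So the two laws of the dataset are at distance at most $1/10+o(1)$.

For large $d$, every test of a uniform $\beta$ errs with probability at least $2/5$. An estimate with error below $\gamma U_0$ determines $\beta$. So does a policy with suboptimality below $\gamma U_0/2$, through its more likely action at $x_0$. Hence, on some instance, the error is $\gtrsim H^2\omega t\eta$ with probability at least $2/5$, by (9).

### B.6 Choosing parameters

Set
$$\Delta=\min\Big(\frac14,\frac{10^{-8}D}{n^{3/2}}\Big),\qquad\theta=\max\Big(\sqrt\Delta,\frac{\kappa\log^4d}\zeta\Big).$$
Condition (1) gives $\theta\le1/2$, and (10) gives $\Sigma\succeq\kappa I$. Next set
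$$\bar C=\frac{C\zeta}{\log^5d},\qquad\omega^2=\min(1,\bar C),\qquad C'=\max(1,\bar C),$$
$$D_{\rm ac}=\Big\lceil\frac D2\min\Big(1,\frac1{C'\theta}\Big)\Big\rceil,\qquad t_0^2=\min(1,C'\theta),\qquad\eta^2=\min\Big(1,\frac\Delta{p\theta^2}\Big),$$
$$\alpha=\min\Big(1,\frac1{\omega H}\Big),\qquad t=\min(t_0,\alpha/\eta).$$
Then (7) and the hypothesis of Lemma 3 hold.

**The mismatch is at most $C$.** Since $1/p\le2\max(1,C'\theta)$, we have $(1+t^2/\theta)/p\le4C'$. Also $\omega^2C'=\bar C$. So (11) gives
$$\sqrt{C^\pi}\le\sqrt{21}+\sqrt{KC/\log d}\le\sqrt C.$$

**The gap is of order $\mathcal E$.** The bound $p\le\min\{1,\,1/(C'\theta)+2/D\}$ gives $t_0^2/p\ge\min(C'\theta,D)/3$. We also have $\theta^2\ge\Delta$ and, for large $d$, $D\Delta\ge1$. Therefore $t_0^2\eta^2\ge\frac13\min(1,C'\Delta/\theta)$.

Moreover, $\omega t\eta=\min(\omega t_0\eta,1/H)$. Considering the cases $\bar C\le1$ and $\bar C>1$ separately, we find
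$$(\omega t\eta)^2\ge\frac13\min\Big(\frac1{H^2},\frac{\bar C\Delta}\theta\Big)\gtrsim\min\Big(\frac1{H^2},\ \frac{C\zeta^2\Delta}{\kappa+\sqrt{\zeta^2\Delta}}\Big).\tag{12}$$

It remains to compare $\zeta^2\Delta$ with $\tau$. Our sizes give $D/n^{3/2}\gtrsim d\sqrt{\min(s,N')}/N'^{3/2}$.

- If $\zeta=1$, then $N'=N\le d$, so $\Delta\gtrsim\min(\tau,1)$.
- If $\zeta<1$, then $N'\asymp d$, so $\Delta\gtrsim\sqrt{s/d}$ and $\zeta\asymp d/N$. Hence $\zeta^2\Delta\gtrsim\tau$.

In both cases $\zeta^2\Delta\gtrsim\min(\tau,1)$. The function $x\mapsto x/(\kappa+\sqrt x)$ is increasing and concave, vanishes at $0$, and is at least $1/2$ at $x=1$. So (12) gives $H^2\omega t\eta\gtrsim\mathcal E$. Together with Appendix B.5, this proves Theorems 3 and 4(b). ∎
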